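\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lb}{\bar L}
\newcommand{\Sd}{\mathsf{S}}
\newcommand{\Fl}{\underline{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title[Acceleration for objectives which are smooth on average]{Accelerated descent methods for composite objectives which are smooth on average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
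The rates of backtracking methods involve an average of local Lipschitz constants along the iterates, which is known only after the run. We study an average which depends on the objective alone: the largest norm $\Lb$ of the mean of the Hessian along a segment of length $R$, where $R$ bounds the distance to a solution. We give a method which does not know $\Lb$ and reaches accuracy $O(\Lb R^2/k^2)$ in $k$ iterations, however large the Lipschitz constant of the gradient is. Each iteration evaluates a batch of gradients along a ray. In terms of the total number $N$ of evaluations the rate is $\Lb R^2/N^{4/3}$, and we prove that this is optimal among deterministic methods, both up to logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}~\{F(x)=f(x)+g(x)\}
\end{equation}
on a Hilbert space $\X$, with $f$ and $g$ convex and $f$ differentiable. If $\nabla f$ is $L_f$-Lipschitz and a solution lies within distance $R$ of the initial point, Nesterov's method \cite{Nesterov1983,Nesterov2004} and its forward-backward version FISTA \cite{BeckTeboulle2009} have error $O(L_fR^2/k^2)$ after $k$ iterations. The constant $L_f$ is the largest curvature of $f$ anywhere. A very small region of high curvature is therefore enough to make this bound useless.

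Backtracking rules which let the step size both grow and shrink were designed with this difficulty in mind. Following Scheinberg, Goldfarb and Bai \cite{Scheinberg2014}, Calatroni and Chambolle \cite{CalatroniChambolle} obtained the rate
\begin{equation}\label{eq:CC}
F(x^k)-\min F\le\frac{2\hat L_kR^2}{k^2},\qquad
\hat L_k=\Big(\frac1k\sum_{i=1}^kL_i^{-1/2}\Big)^{-2},
\end{equation}
together with a linear counterpart for strongly convex problems. Here $L_i$ is the local estimate accepted at iteration $i$. Averages of this kind also appear for restarted methods \cite{FreeFISTA} and for bundle methods \cite{LinZhang}. They suggest that the speed of optimisation is governed by the \emph{mean} curvature of $f$ rather than by its maximum. However, \eqref{eq:CC} does not prove this. The mean is taken over points chosen by the algorithm, and these might all lie where the curvature is high.

The need for guarantees which depend only on the objective is stressed in \cite{Glocal}. Such guarantees are known in terms of H\"older constants \cite{Lan2015,Nesterov2015}, of a general modulus of smoothness \cite{Nesterov2025}, and of the smoothness at each level of the objective \cite{Glocal,Kuruzov}. All these quantities are still suprema over a region. We ask whether a bound on a spatial mean of the curvature is enough for acceleration, and at what cost.

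\subsection*{Contribution}
For $f$ of class $C^2$ let
\begin{equation}\label{eq:meanHessian}
\Lb(R)=\sup_{x\in\X,\ \|u\|=R}\Big\|\int_0^1\nabla^2f(x+tu)\,dt\Big\|,
\qquad K=\frac{\Lb(R)R^2}{\eps},
\end{equation}
where $\eps$ is the required accuracy. Definition \ref{def:mean} below needs no second derivatives. The number $\Lb(R)$ is at most the largest mean of the local Lipschitz constant $\|\nabla^2f\|$ over a segment of length $R$, and it can be arbitrarily smaller than $L_f$. As far as we know, the only bound available in terms of $K$ alone is the $O(K^2)$ of non-smooth optimisation. We prove the following.
\begin{itemize}
\item Problem \eqref{eq:problem} can be solved in $O(\sqrt K)$ iterations and $O(K^{3/4}\log K)$ gradient evaluations, with no knowledge of $\Lb(R)$ (Theorem \ref{thm:upper}). Thus Nesterov's iteration bound holds with the mean in place of the maximum.
\item Every deterministic first-order method needs $\Omega((K/\log K)^{3/4})$ evaluations, even when $g=0$ (Theorem \ref{thm:lower}). Thus the exponent $3/4$ is exact.
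\item If $b$ gradients can be evaluated simultaneously, the optimal number of rounds is $\sqrt K+K^{3/4}/b$ up to logarithmic factors (Corollary \ref{cor:tradeoff}). Parallel evaluation therefore gives a polynomial gain in arbitrarily high dimension, which it does not for the classical smooth and Lipschitz classes \cite{Nemirovski1994,DiakonikolasGuzman}.
\end{itemize}

\subsection*{Organisation of the paper}
Section \ref{sec:notation} fixes the setting. In Section \ref{sec:radial} we smooth $f$ by averaging it along rays, and in Section \ref{sec:method} we build an accelerated method on this averaging. Section \ref{sec:lower} contains the lower bound and Section \ref{sec:example} an example. Open questions are collected in Section \ref{sec:conclusions}.

\subsection*{Remark}
Several ingredients come from earlier work. Our inner iteration is the accelerated level method of Lan \cite{Lan2015}, in a form close to \cite{ChenLan}, and we treat quadrature errors as an inexact oracle in the spirit of \cite{DGN}. Smoothing by local averages is classical \cite{DBW}, but averaging over full-dimensional balls brings in the dimension. Our radial average has curvature inversely proportional to the distance from a point. So does the support function of a strongly convex set, and accelerated rates over such sets appear in \cite{StronglyConvexSets}. The lower bound uses a resisting oracle \cite{NemirovskiYudin} and a smoothed maximum, as in \cite{GuzmanNemirovski}, but the amount of smoothing varies in space and depends on the queries. Its one-dimensional core, Lemma \ref{lem:cones1d}, is a variant of the mass-movement estimate by which Paterson, Peres, Thorup, Winkler and Zwick \cite{Overhang} showed that a stack of $n$ blocks has overhang $O(n^{1/3})$. Our proof of that lemma adapts their argument.

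\section{Preliminaries and notation}\label{sec:notation}

Throughout, $f:\X\to\R$ is convex and Fr\'echet differentiable, and $g:\X\to\R\cup\{+\infty\}$ is proper, convex and l.s.c. We assume that $F$ has a minimiser $x^*$ and write $F^*=F(x^*)$. We are given $x^0\in\X$ and $R>0$ with $\|x^0-x^*\|\le R$.

An \emph{oracle call} at $x$ returns $f(x)$ and $\nabla f(x)$. A \emph{round} is a finite batch of calls at points chosen before any of its answers is seen. The function $g$ is known, and computations involving only $g$ are not counted. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We denote the second difference of $f$ by
\[
\Sd_wf(x):=f(x+w)+f(x-w)-2f(x).
\]
By convexity, $0\le\Sd_{tw}f(x)\le\Sd_wf(x)$ for $t\in[0,1]$.

\begin{definition}\label{def:mean}
The \emph{mean smoothness of $f$ at scale $r>0$} is the smallest $\Lb(r)\in[0,+\infty]$ such that
\[
\int_0^1\Sd_wf(x+tu)\,dt\le\Lb(r)\|w\|^2\qquad\text{for all }x,w,u\in\X\text{ with }\|u\|=r.
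\]
\end{definition}

For $f\in C^2$ this agrees with \eqref{eq:meanHessian}, because $\Sd_wf(x)=\int_{-1}^1(1-|s|)\langle\nabla^2f(x+sw)w,w\rangle\,ds$. Clearly $\Lb(r)\le L_f$. Cutting a segment in two gives $\Lb(2r)\le\Lb(r)$. We assume from now on that $\Lb(R)<\infty$.

\begin{lemma}\label{lem:basic}
Let $V=r\Lb(r)$ and $0<\|u\|\le r$. Then for all $x,w\in\X$,
\begin{align}
\int_0^1\Sd_wf(x+tu)\,dt&\le\frac{V}{\|u\|}\|w\|^2,\label{eq:short}\\
\langle\nabla f(x+u)-\nabla f(x),u\rangle&\le V\|u\|.\label{eq:slope}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:short}, extend the segment to length $r$ and use $\Sd_wf\ge0$. For \eqref{eq:slope}, let $\Phi$ be a primitive of the $C^1$ function $\varphi(t)=f(x+tu)$. With $w=\xi u$, inequality \eqref{eq:short} reads $\Sd_\xi\Phi(1)-\Sd_\xi\Phi(0)\le V\|u\|\xi^2$. Dividing by $\xi^2$ and letting $\xi\to0$ gives $\varphi'(1)-\varphi'(0)\le V\|u\|$.
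\end{proof}

\subsection*{Remark (Other averages)}
It matters that $w$ in Definition \ref{def:mean} need not be parallel to $u$. The mean curvature of $f$ in the direction of the segment itself is $\langle\nabla f(x+u)-\nabla f(x),u\rangle/R^2$. This is at most $2M/R$ for every $M$-Lipschitz $f$. A bound on that quantity alone thus cannot improve on the non-smooth rate.

\section{Radial averaging}\label{sec:radial}

Fix a centre $c\in\dom g$ and define
\begin{equation}\label{eq:radial}
\tilde f(x):=\int_0^1f(c+t(x-c))\,dt,\qquad\tilde g(x):=\frac{g(c)+g(x)}2,\qquad\tilde F:=\tilde f+\tilde g .
\end{equation}
These functions are convex. The function $\tilde F$ is not close to $F$, but the convexity of $f$ and $g$ gives
\begin{equation}\label{eq:sandwich}
F\Big(\frac{c+x}2\Big)\le\tilde F(x)\le\frac{F(c)+F(x)}2 .
\end{equation}
Minimising $\tilde F$ therefore halves the error of $c$. Moreover, $\tilde f$ is smooth away from $c$.

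In the next two lemmas $D>0$ is arbitrary and $V:=D\Lb(D)$.

\begin{lemma}\label{lem:radial}
If $0<\|x-c\|\le D$, then $\Sd_w\tilde f(x)\le V\|w\|^2/\|x-c\|$ for every $w\in\X$.
\end{lemma}

\begin{proof}
We have $\Sd_w\tilde f(x)=\int_0^1\Sd_{tw}f(c+t(x-c))\,dt$. Use $\Sd_{tw}f\le\Sd_wf$ and then \eqref{eq:short}.
\end{proof}

We evaluate $\tilde f$ by a midpoint rule. A uniform mesh would give an error proportional to $V$, which is too large for our purposes. We use a graded mesh, for which the main error term is a relative one.

Given $\kappa\in(0,1/2)$, let $s_i=\frac12(1+\kappa)^{-i}$ and let $n$ be the first index with $s_n\le\kappa^4$. The mesh
\[
\mathcal M=\{0,1\}\cup\{s_i,\,1-s_i:0\le i\le n\}
\]
divides $[0,1]$ into $O(\kappa^{-1}\log\kappa^{-1})$ cells, with lengths $\omega_i$ and midpoints $t_i$. For $y\in\X$ set
\begin{equation}\label{eq:cut}
\ell_{y,\kappa}(x):=\sum_i\omega_i\Big(f\big(c+t_i(y-c)\big)+t_i\big\langle\nabla f\big(c+t_i(y-c)\big),x-y\big\rangle\Big).
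\end{equation}
This affine function is obtained in a single round.

\begin{lemma}\label{lem:quadrature}
We have $\ell_{y,\kappa}\le\tilde f$ on $\X$. If $\|y-c\|\le D$, then
\[
\tilde f(y)-\ell_{y,\kappa}(y)\le\kappa^2\Big(\tilde f(y)-f\Big(\frac{c+y}2\Big)\Big)+\frac{\kappa^8}2V\|y-c\|.
\]
\end{lemma}

\begin{proof}
The gradient inequality, followed by Jensen's inequality on each cell, gives
\[
\ell_{y,\kappa}(x)\le\sum_i\omega_if(c+t_i(x-c))\le\tilde f(x).
\]
Now let $\varphi(t)=f(c+t(y-c))$. Integrating by parts twice, we have on any interval
\[
\int_a^b\varphi-(b-a)\varphi\Big(\frac{a+b}2\Big)=\frac12\int_a^b\dist(t,\{a,b\})^2\,d\varphi'(t).
\]
Applying this to each cell, and to $[0,1]$, we get
\begin{align*}
\tilde f(y)-\ell_{y,\kappa}(y)&=\frac12\int_0^1\dist(t,\mathcal M)^2\,d\varphi'(t),\\
\tilde f(y)-\varphi(1/2)&=\frac12\int_0^1\min\{t,1-t\}^2\,d\varphi'(t).
\end{align*}
By construction, $\dist(t,\mathcal M)^2\le\kappa^2\min\{t,1-t\}^2+\kappa^8$. The measure $d\varphi'$ is non-negative, and its mass on $[0,1]$ is at most $V\|y-c\|$ by \eqref{eq:slope}. The estimate follows.
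\end{proof}

\section{An accelerated level method with radial averaging}\label{sec:method}

Lemma \ref{lem:radial} is useful only far from $c$. We keep the iterates there by means of the cuts \eqref{eq:cut} themselves. They show that all points with a low value of $\tilde F$ lie in a half-space at some distance $\rho$ from $c$. We run an accelerated method inside this half-space, where the curvature of $\tilde f$ is at most $V/\rho$, and restart it when the cuts have doubled $\rho$. The half-spaces have the form
\[
H(z):=\{x\in\X:\langle z-c,x-z\rangle\ge0\}.
\]
Note that $H(c)=\X$.

Algorithm \ref{alg:stage} describes one \emph{stage}. It improves either the point $c$ or a lower bound $\Fl$ on $F^*$.

\begin{algorithm}[H]
\caption{One stage of the level method with radial averaging}\label{alg:stage}
\begin{flushleft}
\textbf{Input}: $c\in\dom g$, $\Fl\le F^*$ with $\Delta:=F(c)-\Fl>0$, and $D>0$ with $\|x^*-c\|\le D$.

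\smallskip
Set $h=\Fl+\frac58\Delta$ and $z_0=c$.

\smallskip
\textbf{Phase}: set $x_0=z_0$ and $\rho=\|z_0-c\|$. For $k=1,2,\dots$:
\end{flushleft}
\begin{enumerate}
\item[1.] If $F(\frac{c+x_{k-1}}2)\le\Fl+\frac34\Delta$, \textbf{return} $(\frac{c+x_{k-1}}2,\Fl)$.
\item[2.] With $\theta_k=\frac3{k+2}$ and $\kappa_k^2=\frac1{24(k+2)}$, compute
\[
y_k=(1-\theta_k)x_{k-1}+\theta_kz_{k-1},\qquad\ell_k=\ell_{y_k,\kappa_k}.
\]
\item[3.] Let $Z_k=\{\ell_k+\tilde g\le h\}\cap H(z_0)\cap H(z_{k-1})$. If $Z_k$ has no point within distance $D$ of $c$, \textbf{return} $(c,\Fl+\frac14\Delta)$. Otherwise let $z_k$ be the projection of $c$ onto $Z_k$.
\item[4.] If $\|z_k-c\|>2\rho$, replace $z_0$ by $z_k$ and start a new \textbf{phase}.
\item[5.] Set $x_k=(1-\theta_k)x_{k-1}+\theta_kz_k$.
\end{enumerate}
\end{algorithm}

The algorithm uses no smoothness constant. The calls in Steps 1 and 2 can be made together, so each iteration is one round. Step 3 is a projection under three constraints. For fixed Lagrange multipliers it reduces to a proximal step on $g$.

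\subsection{Analysis of one stage}

\begin{proposition}\label{prop:stage}
Let $K_\Delta=\Lb(D)D^2/\Delta$. Algorithm \ref{alg:stage} returns a pair $(c',\Fl')$ with
\[
\Fl'\le F^*\qquad\text{and}\qquad F(c')-\Fl'\le\tfrac34\Delta.
\]
It uses at most $2+79\sqrt{K_\Delta}$ rounds and $O\big(1+K_\Delta^{3/4}\log(2+K_\Delta)\big)$ oracle calls.
\end{proposition}

\begin{proof}
\emph{Correctness.} The set $Z_k$ is closed and convex, and $Z_k\subset H(z_k)$ because $z_k$ is the projection of $c$. Since $\ell_k\le\tilde f$, induction shows that $\{\tilde F\le h\}\subset Z_k$ at every iteration of every phase. If $F^*\le\Fl+\Delta/4$, then $\tilde F(x^*)\le h$ by \eqref{eq:sandwich}, and Step 3 cannot return. Both possible outputs therefore have the stated properties.

\smallskip
\emph{Normalisation.} Let $\lambda(x)=f(x^*)+\langle\nabla f(x^*),x-x^*\rangle$. Then $f\ge\lambda$, and $g+\lambda\ge F^*\ge\Fl$ by the optimality of $x^*$. Replace $f$ by $f-\lambda$, $g$ by $g+\lambda-\Fl$ and $\Fl$ by $0$. This changes neither $\Lb$ nor the iterates, because the midpoint rule is exact on affine functions. After a translation we may thus assume
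\[
c=0,\qquad\Fl=0,\qquad f\ge0,\qquad g\ge0.
\]
In particular $0\le\tilde f\le\tilde F$. Put $V=D\Lb(D)$.

\smallskip
\emph{Length of a phase.} Consider a phase with $\rho>0$ in which Step 2 is executed at least $k+1$ times, $k\ge1$. For $1\le j\le k$ the points $x_j,y_j,z_j$ are convex combinations of $z_0,\dots,z_k$. They lie in $H(z_0)$, and so their norms lie between $\rho$ and $\min\{2\rho,D\}$. Since $z_j\in H(z_{j-1})$,
\begin{equation}\label{eq:path}
\sum_{j=1}^k\|z_j-z_{j-1}\|^2\le\sum_{j=1}^k\big(\|z_j\|^2-\|z_{j-1}\|^2\big)\le3\rho^2.
\end{equation}
Let $G_j=\tilde F(x_j)-h$. Step 1 did not return at $x_j$, so \eqref{eq:sandwich} gives $\tilde F(x_j)>\frac34\Delta=\frac65h$. Hence
\begin{equation}\label{eq:G}
G_j>\Delta/8\qquad\text{and}\qquad\tilde f(x_j)\le\tilde F(x_j)\le6G_j.
\end{equation}

Set $w=x_j-y_j=\theta_j(z_j-z_{j-1})$ and $Q_j=V\|w\|^2/\rho$. By Lemma \ref{lem:radial}, both $\Sd_w\tilde f(x_j)$ and $\Sd_w\tilde f(y_j)$ are at most $Q_j$. Now $\tilde f$ and $\tilde f-\ell_j$ are non-negative and have the same second differences. Dropping one non-negative term from each second difference, we get
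\[
\tilde f(y_j)\le2\tilde f(x_j)+Q_j,\qquad
(\tilde f-\ell_j)(x_j)\le2(\tilde f-\ell_j)(y_j)+Q_j.
\]
Lemma \ref{lem:quadrature} and $f\ge0$ give $(\tilde f-\ell_j)(y_j)\le\kappa_j^2\tilde f(y_j)+\kappa_j^8V\rho$. Combining these three inequalities with \eqref{eq:G},
\[
(\tilde f-\ell_j)(x_j)\le24\kappa_j^2G_j+2Q_j+2\kappa_j^8V\rho .
\]
On the other hand, $\ell_j+\tilde g$ is convex, lies below $\tilde F$, and is at most $h$ at $z_j$. Therefore
\[
(\ell_j+\tilde g)(x_j)-h\le(1-\theta_j)G_{j-1}.
\]
Adding the last two inequalities and inserting the values of $\theta_j$ and $\kappa_j$ gives
\[
\frac{j+1}{j+2}\,G_j\le\frac{j-1}{j+2}\,G_{j-1}+2Q_j+2\kappa_j^8V\rho .
\]
After multiplication by $j(j+2)$ we obtain
\[
j(j+1)G_j\le(j-1)jG_{j-1}+\frac{18V}\rho\|z_j-z_{j-1}\|^2+\frac{V\rho}{(j+2)^2}.
\]
The finite number $G_0$ has coefficient zero. Summing over $j$ and using \eqref{eq:path}, we find
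\begin{equation}\label{eq:decay}
k(k+1)G_k\le55\,V\rho .
\end{equation}
Together with \eqref{eq:G} this gives $k\le21\sqrt{V\rho/\Delta}$. So the phase executes Step 2 at most $1+21\sqrt{V\rho/\Delta}$ times.

\smallskip
\emph{Summing over the phases.} In the first phase $\rho=0$, $y_1=0$ and $\ell_1(x)=f(0)+\frac12\langle\nabla f(0),x\rangle$. Since $\ell_1(0)+\tilde g(0)=\Delta>h$, we have $0\notin Z_1$, and this phase lasts one iteration.

By convexity and \eqref{eq:slope}, $f(tz)-f(0)-t\langle\nabla f(0),z\rangle\le tV\|z\|$ whenever $\|z\|\le D$ and $t\in[0,1]$. Integrating in $t$, we see that the starting point $z_0$ of the second phase satisfies $\tilde F(z_0)\le h+V\|z_0\|/2$. Either Step 1 returns at once, or $V\|z_0\|>\Delta/4$.

In the latter case every phase after the first has $V\rho/\Delta>1/4$, and so executes Step 2 at most $23\sqrt{V\rho/\Delta}$ times. The radius $\rho$ at least doubles from one phase to the next and never exceeds $D$. The total number of rounds is thus at most
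\[
2+\frac{23}{1-2^{-1/2}}\sqrt{VD/\Delta}\le2+79\sqrt{K_\Delta}.
\]
Iteration $k$ of a phase makes $O(\sqrt k\log(k+1))$ calls, so a phase of $n$ iterations makes $O(n^{3/2}\log(n+1))$ calls. A second geometric sum gives the bound on the number of calls.
\end{proof}

\subsection{Convergence rates}

The complete method is as follows. Add to $g$ the indicator function of the closed ball of radius $R$ about $x^0$. This preserves $F^*$ and the minimiser $x^*$. Let $c$ be a minimiser of
\[
x\mapsto f(x^0)+\langle\nabla f(x^0),x-x^0\rangle+g(x),
\]
and let $\Fl$ be the minimum value. Then repeat Algorithm \ref{alg:stage} with $D=2R$ until $F(c)-\Fl\le\eps$.

\begin{theorem}[Convergence rates]\label{thm:upper}
Let $K=\Lb(R)R^2/\eps$. The method above returns a point $c$ with $F(c)-F^*\le\eps$ after
\[
O\big(1+\sqrt K\big)\ \text{rounds}\qquad\text{and}\qquad O\big(1+K^{3/4}\log(2+K)\big)\ \text{oracle calls}.
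\]
\end{theorem}

\begin{proof}
Initially $\Fl\le F^*$ by convexity, and \eqref{eq:slope} gives
\[
F(c)-\Fl\le\langle\nabla f(c)-\nabla f(x^0),c-x^0\rangle\le\Lb(R)R^2.
\]
All centres lie in the ball, so $D=2R$ is admissible. A stage with gap $\Delta$ has $K_\Delta\le4\Lb(R)R^2/\Delta$. Over the stages which are executed, these upper bounds lie in $[4,4K]$ and grow by a factor of at least $4/3$ each time. It remains to sum the bounds of Proposition \ref{prop:stage}.
\end{proof}

The accuracy $\eps$ enters only through the stopping test. For strongly convex objectives we obtain an a priori counterpart of the averaged linear rate of \cite{CalatroniChambolle}.

\begin{corollary}\label{cor:strong}
Let $F$ be $\mu$-strongly convex with $\mu>0$ known, and let $F(x^0)-F^*\le\Delta_0$ with $\Delta_0>0$ known. Put $\Delta_j=(3/4)^j\Delta_0$ and $r_j=\sqrt{2\Delta_j/\mu}$. Then a point with error at most $\Delta_n$ can be found in
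\[
1+\sum_{j=0}^{n-1}\Big(2+112\sqrt{\Lb(r_j)/\mu}\Big)
\]
rounds.
\end{corollary}

\begin{proof}
Start from $c=x^0$ and run stage $j$ with $\Fl=F(c)-\Delta_j$ and $D=r_j$. These inputs are admissible by induction and strong convexity, and $K_{\Delta_j}=2\Lb(r_j)/\mu$.
\end{proof}

\section{Optimality of the rates}\label{sec:lower}

A deterministic method chooses each query, and its output, as an arbitrary function of the previous answers. It may know $R$ and $\Lb(R)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge1$, $\Lambda>0$, $R>0$ and $\dim\X\ge2N+2$. For every deterministic method making $N$ oracle calls there is a convex differentiable $f$, with $\Lb(R)\le\Lambda$ and with a minimiser within distance $R$ of $x^0$, on which the output $\hat x$ satisfies
\[
f(\hat x)-\min f\ge\frac{\Lambda R^2}{1400\,(N+1)^{4/3}\log(N+1)}.
\]
\end{theorem}

In the usual hard instances a whole round reveals only one new direction. By Theorem \ref{thm:upper}, such instances cannot give more than $\sqrt K$. We shall instead hide a new direction at every query, behind a bend which is sharp only near the query point. Its width will grow linearly with the distance from that point, so that its curvature has a small integral along every line. To prevent later bends from altering earlier answers, we need to place a cone at each query which passes below the apexes of all earlier cones. The exponent $4/3$ comes from the slope that we can give to these cones.

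Throughout this section $T:=N+1\ge2$.

\subsection{Placing cones at the query points}

We begin in dimension one.

\begin{lemma}\label{lem:cones1d}
Let $\sigma=T^{-1/3}$. For $1\le s\le T$ there are Borel functions $b_s,v_s$ of $(y_1,\dots,y_s)\in\R^s$ such that the cones
\[
C_s(y):=v_s+b_s(y-y_s)+\sigma|y-y_s|
\]
satisfy
\begin{equation}\label{eq:cones1d}
C_s(y)\le\frac{y^2}2\quad(y\in\R),\qquad v_s\ge\frac{y_s^2}2-1,\qquad C_s(y_t)\le v_t\quad(t<s).
\end{equation}
\end{lemma}

\begin{proof}
We work with the dual variable $a\in\R$. Let $P_0(a)=a^2/2$. Suppose that $P_{s-1}\ge P_0$ is convex and equals $P_0$ outside a compact set. The slope of its chord over $[b-\sigma,b+\sigma]$ is continuous and non-decreasing in $b$, and equals $b$ for large $|b|$. Let $b_s$ be the smallest $b$ for which this slope is $y_s$, and let $I_s=[b_s-\sigma,b_s+\sigma]$. Define $v_s$ by writing the corresponding chord as $a\mapsto ay_s-v_s$, and set
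\[
P_s(a):=\max\{P_{s-1}(a),\,ay_s-v_s\}.
\]
Thus $P_s$ equals the chord on $I_s$ and equals $P_{s-1}$ elsewhere. We have $b_s\le b$ exactly when the slope at $b$ is at least $y_s$, so Borel measurability follows by induction.

The chord meets $P_{s-1}$ at the endpoints of $I_s$. Hence
\[
C_s(y)=\max_{a=b_s\pm\sigma}\big(ay-P_{s-1}(a)\big).
\]
The first and third inequalities in \eqref{eq:cones1d} now follow from $P_{s-1}(a)\ge a^2/2$ and $P_{s-1}(a)\ge ay_t-v_t$.

For the second, let $u_s=P_s-P_0\ge0$. Since $P_T(y_s)\ge y_s^2-v_s$, we have $v_s\ge y_s^2/2-u_T(y_s)$. It is therefore enough to prove that $u_T\le1$.

The function $\phi_s=u_s-u_{s-1}\ge0$ is Lipschitz and vanishes outside the interior of $I_s$. Let $\alpha_s=\int\phi_s$. On $I_s$ we have $u_s'(a)=y_s-a$, so integration by parts gives $\int u_s'\phi_s'=\alpha_s$. Consequently
\[
\|u_{s-1}'\|_{L^2}^2=\|u_s'\|_{L^2}^2-2\alpha_s+\|\phi_s'\|_{L^2}^2,
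\]
and summation gives $\sum_s\|\phi_s'\|_{L^2}^2\le2\sum_s\alpha_s$. Also $\alpha_s=\int_{I_s}(b_s-a)\phi_s'(a)\,da$, whence $\alpha_s^2\le\frac23\sigma^3\|\phi_s'\|_{L^2}^2$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_s\alpha_s\Big)^2\le T\sum_s\alpha_s^2\le\frac43T\sigma^3\sum_s\alpha_s .
\]
As $T\sigma^3=1$, we conclude that $\int u_T=\sum_s\alpha_s\le4/3$.

Let $u_T$ attain its maximum $m$ at $a_0$. The parabola $P_0+m$ touches the convex function $P_T$ from above at $a_0$, so $P_T'(a_0)=a_0$. The tangent inequality for $P_T$ then reads $u_T(a)\ge m-(a-a_0)^2/2$. It follows that $\int u_T\ge\frac43\sqrt2\,m^{3/2}$, and so $m\le1$.
\end{proof}

Averaging over Gaussian projections extends the lemma to any dimension.

\begin{lemma}\label{lem:cones}
Let $\beta=\frac12T^{-1/3}$. To any points $x_1,\dots,x_T\in\X$ one can assign continuous affine functions $A_1,\dots,A_T$, with $A_s$ depending only on $x_1,\dots,x_s$, such that
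\begin{align}
A_s(x)+\beta\|x-x_s\|&\le\|x\|^2/2&&(x\in\X),\label{eq:A1}\\
A_s(x_s)&\ge\|x_s\|^2/2-1,\label{eq:A2}\\
A_s(x_t)+\beta\|x_t-x_s\|&\le A_t(x_t)&&(t<s),\label{eq:A3}\\
\|\nabla A_s-x_s\|&\le\sqrt2.\label{eq:A4}
\end{align}
\end{lemma}

\begin{proof}
Let $W$ be an isonormal process on $\X$, that is, a linear isometry from $\X$ into a space of centred Gaussian variables. In finite dimension $W(x)$ is the inner product of $x$ with a standard Gaussian vector. Apply Lemma \ref{lem:cones1d} to $y_s=W(x_s)$. The first two inequalities in \eqref{eq:cones1d}, with $y=y_s$ and $y=b_s$, give $|v_s-y_s^2/2|\le1$ and $|b_s-y_s|\le\sqrt2$. Hence
\[
A_s(x):=\mathbb E\big[v_s+b_sW(x-x_s)\big]
\]
is a well-defined continuous affine function. Since $\mathbb E|W(x)|=\sqrt{2/\pi}\,\|x\|\ge\|x\|/2$, we have
\[
A_s(x)+\beta\|x-x_s\|\le\mathbb E\,C_s(W(x)).
\]
Taking expectations in \eqref{eq:cones1d} gives \eqref{eq:A1}--\eqref{eq:A3}. Finally, \eqref{eq:A4} follows from \eqref{eq:A2} and from \eqref{eq:A1} at $x=\nabla A_s$.
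\end{proof}

\subsection{The hard function}

Let $x_1,\dots,x_T\in\X$, and let $e_1,\dots,e_T$ be orthonormal vectors with
\begin{equation}\label{eq:orth}
\langle e_s,x_t\rangle=0\qquad\text{for }t\le s.
\end{equation}
Let $A_s$ be given by Lemma \ref{lem:cones}. To keep the minimiser bounded we add one more index, with
\[
x_{T+1}=0,\qquad e_{T+1}=0,\qquad A_{T+1}\equiv-5.
\]
Then \eqref{eq:A4} and \eqref{eq:orth} hold trivially for $s=T+1$. So does \eqref{eq:A3}, by \eqref{eq:A2} and $\beta\le1/2$.

Put $\delta=1/T$ and, for $1\le s\le T+1$,
\begin{align*}
r_s(x)&:=\sqrt{\delta^2+\beta^2\|x-x_s\|^2},\\
\tau_s(x)&:=r_s(x)+\|x-x_s\|^2,\\
n_s(x)&:=8\sqrt T\,\langle e_s,x\rangle+A_s(x)+r_s(x)-3s\delta .
\end{align*}
With $\Sigma$ the unit simplex of $\R^{T+1}$, define
\begin{equation}\label{eq:hard}
f(x):=2\|x\|^2+\max_{p\in\Sigma}\ \sum_{s=1}^{T+1}\big(p_sn_s(x)-p_s^2\tau_s(x)\big).
\end{equation}
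Let $f_t$ be defined in the same way, with the additional constraint $p_s=0$ for $s>t$. It depends only on $x_1,\dots,x_t$ and $e_1,\dots,e_t$.

For fixed $p$, the convex function $r_s$ enters \eqref{eq:hard} with coefficient $p_s-p_s^2\ge0$. The total coefficient of $\|x\|^2$ is $2-\sum_sp_s^2\ge1$, and the remaining terms are affine. Hence $f$ and $f_t$ are strongly convex. They are differentiable by Danskin's theorem, because the maximising $p$ is unique.

\begin{lemma}\label{lem:hide}
For each $t\le T$ we have $f=f_t$ in a neighbourhood of $x_t$. Moreover $f(x_T)-\min f\ge3/2$, and the minimiser of $f$ has norm at most $2$.
\end{lemma}

\begin{proof}
Let $s>t$. By \eqref{eq:orth}, \eqref{eq:A3} and $r_s(x)\le\delta+\beta\|x-x_s\|$,
\[
n_s(x_t)\le A_t(x_t)-3t\delta-2\delta<A_t(x_t)-3t\delta-\delta=n_t(x_t)-2\tau_t(x_t).
\]
Thus $n_s<n_t-2\tau_t$ near $x_t$. On $\Sigma$, the derivative of the sum in \eqref{eq:hard} with respect to $p_s$ is at most $n_s$, and that with respect to $p_t$ is at least $n_t-2\tau_t$. Near $x_t$, moving mass from $s$ to $t$ therefore increases the sum. So the maximiser has $p_s=0$, which proves the first claim.

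Putting all the mass on the index $T$ and using \eqref{eq:A2} gives
\[
f(x_T)\ge2\|x_T\|^2+A_T(x_T)-3\ge-4.
\]
Now consider the unit vector $\bar x=-T^{-1/2}\sum_{s\le T}e_s$. By \eqref{eq:A1} we have $n_s(\bar x)\le-8+\frac12$ for $s\le T$. Also $n_{T+1}(\bar x)\le-5+\beta-3\le-\frac{15}2$. Hence $\min f\le f(\bar x)\le-\frac{11}2$.

Finally, putting all the mass on the index $T+1$ gives
\[
f(x)\ge\|x\|^2-8-3\delta\ge\|x\|^2-\tfrac{19}2.
\]
At the minimiser this forces $\|x\|^2\le4$.
\end{proof}

\begin{lemma}\label{lem:mean}
The function \eqref{eq:hard} satisfies $\Lb(2)\le520\,T^{4/3}\log T$.
\end{lemma}

\begin{proof}
We first bound the curvature at a point. Introducing a multiplier for the constraint $\sum_sp_s=1$, we have
\begin{equation}\label{eq:dual}
f(x)=2\|x\|^2+\min_{\nu\in\R}\Big\{\nu+\sum_s\frac{(n_s(x)-\nu)_+^2}{4\tau_s(x)}\Big\}.
\end{equation}
Fix $x$ and a unit vector $w$. Let $\nu$ be optimal at $x$, so that the numbers $p_s=(n_s(x)-\nu)_+/(2\tau_s(x))$ sum to one. We bound $f(x+\xi w)$ from above by using the multiplier $\nu+\xi\langle x,w\rangle$ in \eqref{eq:dual}. Set
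\[
m_s(\xi)=n_s(x+\xi w)-\nu-\xi\langle x,w\rangle.
\]
Terms with $m_s(0)<0$ vanish for small $\xi$. Each other term is at most the smooth function $m_s(\xi)^2/(4\tau_s(x+\xi w))$, with equality at $\xi=0$. Denoting derivatives at $\xi=0$ by dots, the second derivative of this function is
\begin{equation}\label{eq:second}
\frac{(\dot m_s-2p_s\dot\tau_s)^2}{2\tau_s}+p_s\ddot r_s-p_s^2\ddot\tau_s.
\end{equation}
Here $\ddot\tau_s\ge0$ and $\ddot r_s\le\beta^2/\delta\le T/4$. Furthermore,
\[
\dot m_s-2p_s\dot\tau_s=8\sqrt T\langle e_s,w\rangle+\langle\nabla A_s-x,w\rangle+(1-2p_s)\dot r_s-4p_s\langle x-x_s,w\rangle .
\]
By \eqref{eq:A4} and $|\dot r_s|\le1/2$, the absolute value of this expression is at most
\[
8\sqrt T\,|\langle e_s,w\rangle|+2+5\|x-x_s\|.
\]
As $\tau_s\ge\|x-x_s\|^2$, the first term of \eqref{eq:second} is at most $(96T\langle e_s,w\rangle^2+6)/\tau_s+38$. We sum over $s$ and use $4+T/4+38(T+1)\le60T$ to obtain
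\begin{equation}\label{eq:pointwise}
\limsup_{\xi\to0}\frac{\Sd_{\xi w}f(x)}{\xi^2}\le B_w(x):=60T+\sum_{s=1}^{T+1}\frac{96T\langle e_s,w\rangle^2+6}{\tau_s(x)}.
\end{equation}

Next we integrate. Parametrise an arbitrary line by the arc length $t$ measured from its point closest to $x_s$. Then $\tau_s\ge\max\{\delta,\beta|t|,t^2\}$ along the line, and so
\[
\int_\R\frac{dt}{\tau_s}\le2\Big(\int_0^\delta\frac{dt}\delta+\int_\delta^1\frac{dt}{\beta t}+\int_1^\infty\frac{dt}{t^2}\Big)=4+4T^{1/3}\log T.
\]
By Bessel's inequality, the numerators in \eqref{eq:pointwise} sum to at most $96T+6(T+1)\le105T$. The mean of $B_w$ over any segment of length $2$ is therefore at most
\[
60T+105T\big(2+2T^{1/3}\log T\big)\le520\,T^{4/3}\log T,
\]
where we used $T\ge2$. By \eqref{eq:pointwise} and Lemma \ref{lem:schwarz} in the Appendix, for every $\xi>0$,
\[
\Sd_{\xi w}f(x)\le\xi^2\int_{-1}^1(1-|a|)B_w(x+a\xi w)\,da.
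\]
Averaging this inequality over $x$ in a segment of length $2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Replacing $f$ by $x\mapsto\gamma f(2(x-x^0)/R)$ with a suitable $\gamma>0$, we may assume that $x^0=0$, $R=2$ and $\Lambda=520\,T^{4/3}\log T$.

When the method makes its $t$-th query $x_t$, choose a unit vector $e_t$ orthogonal to $x_1,\dots,x_t$ and to $e_1,\dots,e_{t-1}$. Answer with $f_t(x_t)$ and $\nabla f_t(x_t)$. After $N$ queries let $x_T$ be the output, and choose $e_T$ in the same way. These choices are possible because $\dim\X\ge2T$.

By Lemma \ref{lem:hide}, all the answers are those of the function $f$ in \eqref{eq:hard}. By Lemmas \ref{lem:hide} and \ref{lem:mean}, this function is admissible and
\[
f(x_T)-\min f\ge\frac32\ge\frac{\Lambda R^2}{1400\,T^{4/3}\log T}.\qedhere
\]
\end{proof}

\subsection*{Remark (Backtracking)}
Suppose that a deterministic scheme satisfies \eqref{eq:CC} and makes $O(k)$ calls in its first $k\ge2$ iterations. By Theorem \ref{thm:lower}, there is a function on which
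\[
\hat L_k=\Omega\big(\Lb(R)\,k^{2/3}/\log k\big).
\]
No such scheme can keep its average along the trajectory comparable with the spatial mean.

\subsection{Rounds and batch size}

\begin{corollary}\label{cor:tradeoff}
Let $\X$ be infinite-dimensional, let $b\ge1$ be an integer, and let $K=\Lambda R^2/\eps$ exceed a suitable absolute constant. Consider deterministic methods which make at most $b$ calls per round. The least number of rounds in which such a method reaches accuracy $\eps$ on every problem with $\Lb(R)\le\Lambda$ is
\[
O\Big(\sqrt K+\frac{K^{3/4}\log K}b\Big)\qquad\text{and}\qquad\Omega\Big(\sqrt K+\frac{K^{3/4}}{b\,\log^{3/4}K}\Big).
\]
\end{corollary}

\begin{proof}
For the upper bound, split each round of Theorem \ref{thm:upper} into batches of size at most $b$. The second term of the lower bound follows from Theorem \ref{thm:lower}.

The first term is the classical bound for $\Lambda$-smooth functions, which belong to our class. Indeed, write the tridiagonal quadratic of \cite[Theorem 2.1.7]{Nesterov2004} in an orthonormal system chosen online, with all vectors from the $t$-th onwards orthogonal to the queries of the first $t$ rounds. The answers in round $t$ then involve only the first $t$ vectors. Treating the output as one more round, the error after $n$ rounds is $\Omega(\Lambda R^2/(n+1)^2)$.
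\end{proof}

\section{An example}\label{sec:example}

Consider the smoothed Fermat--Weber objective
\[
f(x)=\sum_{i=1}^m\pi_i\sqrt{\eta^2+\|x-a_i\|^2},\qquad\pi_i\ge0,\quad\sum_{i=1}^m\pi_i=1,\quad\eta>0.
\]
The Hessian of the $i$-th square root has norm at most $(\eta^2+\|x-a_i\|^2)^{-1/2}$, with equality at $a_i$. Integrating along a segment gives
\[
\Lb(R)\le\frac2R\log\Big(1+\frac R\eta\Big),\qquad\text{whereas}\qquad L_f\ge\frac{\max_i\pi_i}\eta .
\]
Fix $R$, the weights and the points $a_i$, and let $\eta=\eps^3$ with $\eps\to0$. The H\"older constant of $\nabla f$ with exponent $\nu\in[0,1]$ is then of order $\eta^{-\nu}$. The corresponding complexity bound $(\eta^{-\nu}/\eps)^{2/(1+3\nu)}$ of \cite{Nesterov2015} is of order $\eps^{-2}$ for every $\nu$, including the case $\nu=1$ of FISTA. Theorem \ref{thm:upper} gives $\eps^{-1/2}$ rounds and $\eps^{-3/4}$ calls, up to logarithmic factors and for any $g$. This compares black-box guarantees only. Methods which use the formula for $f$ may be faster.

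For a quadratic $f$, by contrast, $\Lb(R)=L_f$. Radial averaging then brings no benefit, and the bound for FISTA involves fewer gradients.

\section{Conclusions and outlook}\label{sec:conclusions}

A bound on the mean of the Hessian along segments is enough for acceleration. It gives the same number of iterations as a bound on the maximum, but not the same number of gradients. The minimax error of deterministic methods after $N\ge2$ calls lies between constant multiples of
\[
\frac{\Lb(R)R^2}{N^{4/3}\log N}\qquad\text{and}\qquad\frac{\Lb(R)R^2\log^{4/3}N}{N^{4/3}}.
\]

Besides this logarithmic gap, two questions remain open. First, our hard function depends on the exact positions of the queries, so Theorem \ref{thm:lower} does not cover randomised methods. Second, one may impose the stronger condition that the mean of $\|\nabla^2f\|$ along segments is bounded. Theorem \ref{thm:upper} applies to this smaller class. Our lower bound does not, because Lemma \ref{lem:mean} uses the orthogonality of the stiff directions at different queries. The optimal exponent of $K$ for that class lies between $1/2$ and $3/4$.

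Our results concern oracle complexity, and we have not tested the method numerically. An adaptive choice of the mesh, using a single node wherever $f$ is locally smooth, would be a natural first step towards a practical version.

\appendix

\section{A useful lemma}

The following is a form of Schwarz's classical theorem on symmetric second derivatives.

\begin{lemma}\label{lem:schwarz}
Let $\varphi,B:\R\to\R$ be continuous, and assume that
\[
\limsup_{\xi\to0}\xi^{-2}\,\Sd_\xi\varphi(t)\le B(t)\qquad\text{for every }t\in\R.
\]
Then $\Sd_\xi\varphi(0)\le\xi^2\int_{-1}^1(1-|a|)B(a\xi)\,da$ for every $\xi>0$.
\end{lemma}

\begin{proof}
Let $\Psi''=B$, let $\eta>0$, and set $\psi(t)=\varphi(t)-\Psi(t)-\eta t^2$. At every $t$ we have $\Sd_\xi\psi(t)<0$ for all small $\xi>0$. Hence the difference between $\psi$ and an affine function has no local minimum. So $\psi$ lies above its chords and is concave. Letting $\eta\to0$ gives $\Sd_\xi\varphi(0)\le\Sd_\xi\Psi(0)$, which is the claimed inequality.
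\end{proof}

\end{document}
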